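# The Exact Price of Adaptation in Sup-Norm Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the white noise model $dY(t)=n^{1/2}f(t)\,dt+dW(t)$ on the unit interval we test $f=0$, at fixed level and power, against Hölder functions with exponent $\beta$ and constant $L$ that are separated from zero in supremum norm. The theorem of Dümbgen and Spokoiny locates the minimax separation radius up to a factor $1+O((\log n)^{-1/2})$. We determine it up to a factor $1+o(1/\log n)$ for all $\beta,L>0$. At this precision adaptation has a price, which we measure by the energy of the least favourable signal, a quantity of order $\log n$. The price is $\log\log n+C_1+o(1)$ if only $L$ is unknown and ranges over a nondegenerate compact interval. It is $3\log\log n+C_2+o(1)$ if $\beta$ ranges over finitely many nondegenerate compact intervals, each inside some $]k,k+1]$ with integer $k\ge0$, while $L$ is known or ranges over a compact interval. Both constants are identified, and they are elementary for $\beta\le1$.

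**Keywords and phrases.** adaptivity, average likelihood ratio, Hölder class, Landau distribution, minimax test, optimal recovery.

**AMS subject classification.** 62G10; Secondary: 62G20, 62C20.

## 1 Introduction

The smoothness of a signal is rarely known, and it is natural to ask how much a test loses through this ignorance. We study the question for a process
$$Y(t)=n^{1/2}\int_0^t f(x)\,dx+W(t),\qquad t\in I:=[0,1],$$
where $W$ is standard Brownian motion. The null hypothesis is $f=0$. Under the alternative, $f$ lies in a Hölder class $\mathcal F(\beta,L)$ and has supremum norm at least $\delta$.

The smallest detectable $\delta$ is of order $(\log n/n)^{\beta/(2\beta+1)}$, see Ingster (1993), and Lepski and Tsybakov (2000) found the exact constant. Dümbgen and Spokoiny (2001, Theorem 2.2) located the detection boundary up to a factor $1+O((\log n)^{-1/2})$. For given $\beta$, their multiscale test reaches this boundary for every $L$. They concluded that adaptation in supremum norm costs no efficiency, in contrast to integral norms (Spokoiny 1996), and they left the case of unknown $\beta$ open. Their approach has been extended to signed ranks by Rohde (2008), to several dimensions by Datta and Sen (2021), and to volatility by Brutsche and Riepl (2026). These papers concern the leading term of the radius.

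Finer results are available for signals of known shape. Sharpnack and Arias-Castro (2016) obtained limiting powers of the form $\alpha+(1-\alpha)\Phi(\cdot)$ for scans over rectangles. Stable limit laws in multichannel detection go back to Dobrushin (1958) and Burnashev and Begmatov (1990). Burnaev and Golubev (2017) compared the Bayes test with the maximum posterior probability test in that setting.

In Section 2 we expand the minimax radius over the full Hölder class with relative error $o(1/\log n)$. In Section 3 we show that no test reaches this radius for a whole interval of values of $L$ or of $\beta$, and we compute the smallest possible loss to the same precision. For the compact parameter sets considered there, the radius grows by the factor
$$1+\Big(\frac\beta2+o(1)\Big)\frac{\log\log n}{\log n}\qquad\text{or}\qquad 1+\Big(\frac{3\beta}2+o(1)\Big)\frac{\log\log n}{\log n},$$
according as $L$ alone or $\beta$ is unknown. Section 4 describes the scope of the results, and Section 5 contains the proofs.

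Several ideas come from earlier work. Our tests average likelihood ratios over locations and scales, as in Chan and Walther (2013). The weights are of Jeffreys' type, and the resulting integral has the same form as the minimax redundancy of Clarke and Barron (1994). We study the null distribution through a change of measure, in the spirit of Siegmund and Yakir (2000). For $\beta<1/2$ the local likelihood ratio has the limit known from the estimation of a cusp (Ibragimov and Has'minskii 1981).

## 2 The separation radius for the hypothesis "$f=0$"

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbf R)$, $\|\cdot\|_I$ for the supremum norm on $I$, and $\Phi$ for the standard Gaussian distribution function. Translations and dilations are denoted by
$$f^{s,u}(x):=e^{-u/2}f\big(e^{-u}(x-s)\big).$$

Let $\beta=k+b$ with an integer $k\ge0$ and $0<b\le1$. The class $\mathcal F(\beta,L)$ consists of all $g\in C^k(\mathbf R)$ with $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^b$ for all $x,y$. Put
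$$\mathcal C_\beta:=\{g\in\mathcal F(\beta,1):g(0)=1\}.$$
This convex set has a unique element $\psi_\beta$ of minimal $L^2$-norm, which is even; see Donoho (1994) and Leonov (1999). For $\beta\le1$ it is $(1-|x|^\beta)_+$. Let $m_\beta:=\|\psi_\beta\|_2$ and $\omega_\beta:=\psi_\beta/m_\beta$.

Fix a level $\alpha$ and a power $\gamma$ with $0<\alpha<\gamma<1$, and define $z$ by
$$1-\gamma=(1-\alpha)\Phi(-z).$$
For a test $\phi$ let $\delta_n(\phi;\beta,L)$ be the infimum of all $\delta>0$ such that $\mathbb E_g\phi\ge\gamma$ whenever $g\in\mathcal F(\beta,L)$ and $\|g\|_I\ge\delta$. We work with the equivalent *critical energy*
$$\mathcal E_n(\phi;\beta,L):=n\,m_\beta^2\,L^{-1/\beta}\,\delta_n(\phi;\beta,L)^{2+1/\beta}.$$
This is $n\|g\|_2^2$ for the function $g=Lh^\beta\psi_\beta(\cdot/h)$ with $g(0)=\delta_n(\phi;\beta,L)$. The minimax value is
$$\mathcal E_n^*(\beta,L):=\inf\{\mathcal E_n(\phi;\beta,L):\mathbb E_0\phi\le\alpha\}.$$
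Apart from boundary effects, the theorem of Dümbgen and Spokoiny gives
$$\mathcal E^*_n(\beta,L)=\ell+O(\ell^{1/2}),\qquad \ell=\ell_n(\beta):=\frac{2\log n}{2\beta+1}.$$

Three more quantities enter our expansion.

* Let $D_\beta(s):=\|\omega_\beta^{s,0}-\omega_\beta\|_2^2$, and let $r=r_n(\beta)$ be the smallest positive solution of $\ell D_\beta(r)=1$.
* Let $H=H(\beta):=\min(\beta+1/2,1)$, and let $W_H$ be two-sided fractional Brownian motion with $\operatorname{Var}W_H(x)=|x|^{2H}$. Put
$$\Lambda_H:=\mathbb E\log\int_{\mathbf R}\exp\big(W_H(x)-|x|^{2H}/2\big)\,dx.$$
Since $W_1$ is linear, $\Lambda_1=\frac12\log(2\pi e)$.
* Let $X$ have the Landau distribution, that is, $\mathbb Ee^{-\lambda X}=\lambda^\lambda$ for $\lambda>0$. This is a stable law of index one with a bounded, positive density. With its $(1-\alpha)$-quantile $q$, put
$$\eta_\alpha:=\mathbb E\big(\log(q-X)\,\big|\,X<q\big).$$

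We call $\Theta=\mathcal B\times[L_1,L_2]$ *admissible* if $0<L_1\le L_2<\infty$ and $\mathcal B$ is a finite union of disjoint compact intervals, each contained in $]k,k+1]$ for some integer $k\ge0$. Every singleton $\{(\beta,L)\}$ is admissible.

**Theorem 2.1** *Let*
$$Q_n(\beta,L):=\ell+\frac2{2\beta+1}\log\frac{m_\beta^2L^2}{\ell}-\log(\ell r^2)+\log\frac2\pi+2\eta_\alpha-2\Lambda_H .$$
*Then, uniformly on every admissible set,*
$$\mathcal E_n^*(\beta,L)=\big(Q_n(\beta,L)^{1/2}+z\big)^2+o(1)\qquad\text{as }n\to\infty.$$

**Remarks.** An error $o(1)$ in the energy is a relative error $o(1/\log n)$ in the radius. The supremum norm is taken over all of $I$.

For $\beta>1/2$ one has $D_\beta(s)\sim s^2\|\omega_\beta'\|_2^2$, so that
$$Q_n=\ell+\frac2{2\beta+1}\log\frac{m_\beta^2L^2}\ell+\log\frac{\|\omega_\beta'\|_2^2}{\pi^2e}+2\eta_\alpha+o(1).$$
For Lipschitz functions this reads
$$Q_n=\frac23\log\frac{nL^2}{\log n}+\log\frac3{\pi^2e}+2\eta_\alpha+o(1).$$
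Formula (5.6) below shows that at $\beta=1/2$ the number $\|\omega_\beta'\|_2^2$ must be replaced with $\frac34\log\ell$. For $\beta<1/2$ it gives $Q_n=\ell-\log\ell+O(1)$. Thus the coefficient of $\log\log n$ is $-\min\{1,2/(2\beta+1)\}$.

## 3 Testing with unknown smoothness

### 3.1 The price of adaptation

The smallest extra energy that a single test needs on $\Theta$ is
$$\Delta_n(\Theta):=\inf_{\phi:\,\mathbb E_0\phi\le\alpha}\ \sup_{(\beta,L)\in\Theta}\big(\mathcal E_n(\phi;\beta,L)-\mathcal E_n^*(\beta,L)\big).$$
Define
$$B_\beta:=\int\big(\omega_\beta(x)/2+x\omega_\beta'(x)\big)^2dx,\qquad a_\beta:=\Big(\frac{4B_\beta}{\pi e(2\beta+1)^3}\Big)^{1/2}.$$

**Theorem 3.1** *Let $\Theta=\mathcal B\times[L_1,L_2]$ be admissible.*

**(a)** *If $\mathcal B=\{\beta\}$ and $L_1<L_2$, then*
$$\Delta_n(\Theta)=\log\log n+2\log\Big(a_\beta\log\frac{L_2}{L_1}\Big)+o(1).$$

**(b)** *If all intervals of $\mathcal B$ are nondegenerate, then*
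$$\Delta_n(\Theta)=3\log\log n+2\log\int_{\mathcal B}\frac{a_\beta}{2\beta+1}\,d\beta+o(1).$$

**Remarks.** The price depends on neither $\alpha$ nor $\gamma$. Once $\beta$ is unknown, an unknown $L\in[L_1,L_2]$ costs nothing more.

For $\beta\le1$ direct integration gives $B_\beta=(2\beta+1)/4$. The constant in (a), and the constant in (b) for $\mathcal B=[\beta_1,\beta_2]\subset\,]0,1]$, are then
$$2\log\frac{\log(L_2/L_1)}{(2\beta+1)\sqrt{\pi e}}\qquad\text{and}\qquad 2\log\frac{\beta_2-\beta_1}{(2\beta_1+1)(2\beta_2+1)\sqrt{\pi e}}.$$

**Corollary 3.2** *For any sequence $M_n\to\infty$ there are tests $\phi_n$ of level $\alpha$ such that, for every fixed $\beta,L>0$ and all sufficiently large $n$,*
$$\mathcal E_n(\phi_n;\beta,L)\le\mathcal E_n^*(\beta,L)+3\log\log n+M_n .$$

In particular, the loss does not affect the leading constant or the term $2z\ell^{1/2}$.

### 3.2 An averaged multiscale test

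We treat three situations together: $\Theta$ is a singleton, or it is as in part (a) or part (b) of Theorem 3.1. Put $d=1$ for a singleton and $d=2$ otherwise. The construction depends on a real constant $c$, and $n$ is assumed to be large.

**The prior.** Let $v(\beta,L):=-\log(nL^2)/(2\beta+1)$ and $V:=v(\Theta)$. For $v\in V$ let $(\beta_v,L_v)$ be its lexicographically smallest preimage in $\Theta$. If $d=1$, put $N:=1$. If $d=2$, put
$$\iota(v):=\Big(\frac{\ell_n(\beta_v)B_{\beta_v}}{2\pi e}\Big)^{1/2},\qquad N:=\int_V\iota(v)\,dv.$$
For $(\beta,L)\in\Theta$ define positive numbers $w=w(\beta,L)$ and $h=h(\beta,L)$ by
$$w^2=\big(Q_n^{1/2}+z\big)^2+2\log N+c=n\,m_\beta^2L^2h^{2\beta+1}.\tag{3.1}$$
Thus $w^2$ is the energy corresponding to the radius $Lh^\beta$. Write $w_v,h_v$ for the values at $(\beta_v,L_v)$.

By Lemma 5.2 below, all $\psi_\beta$, $\beta\in\mathcal B$, vanish outside one interval $[-R,R]$. Let $K:=\lceil\log n\rceil^2$, and let $p$ be the following distribution of $\theta=(\varsigma,t,v)$.

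* The sign $\varsigma$ is uniform on $\{-1,1\}$ and independent of $(t,v)$.
* The variable $v$ has density $\iota/N$ on $V$ if $d=2$, and is the single point of $V$ if $d=1$.
* Given $v$, the location $t$ is uniform on $\{t\in I:\operatorname{dist}(t,\mathbf Z/K)\ge Rh_v\}$.

Put $\mu_\theta:=\varsigma\,w_v\,\omega_{\beta_v}^{t,\log h_v}$. Then $n^{-1/2}\mu_\theta$ belongs to $\mathcal F(\beta_v,L_v)$ and has absolute value $L_vh_v^{\beta_v}$ at $t$. Our main statistic is
$$S:=\int\frac{w_v}{\Phi'(z)}\,\mathcal L_\theta\;p(d\theta),\qquad \mathcal L_\theta:=\exp\Big(\int_I\mu_\theta\,dY-w_v^2/2\Big).\tag{3.2}$$

**An auxiliary scan.** Signals that are not close to a least favourable one are handled separately. Let $\chi_1,\chi_2,\dots$ be compactly supported $C^1$-functions with $\|\chi_i\|_2=1$. We require that, for each integer $M\ge1$, those supported by $[-M,M]$ are dense in the unit sphere of $L^2[-M,M]$. The scan rejects if, for some $i\le K$ and $u\in[-K,0]\cap\mathbf Z/K$,
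$$\Big|\int_I\chi_i^{t,u}\,dY\Big|>\begin{cases}(12\log K-2u)^{1/2}&\text{for some }t\in I\cap(e^u/K)\mathbf Z,\ \text{ or}\\ (12\log K)^{1/2}&\text{for some }t\in I\cap\mathbf Z/K.\end{cases}$$
By the Gaussian tail bound its level is at most $K(K^2+1)\cdot2(K+1)K^{-6}\le1/K$.

**The test.** Let $\kappa_n$ be the smallest number with $\mathbb P_0\{S>\kappa_n\}\le\alpha-1/K$. The test $\phi_n^*$ rejects if $S>\kappa_n$ or if the scan rejects. It has level $\alpha$. Both theorems follow from the next result.

**Proposition 3.3** *The following statements hold for all sufficiently large $n$.*

**(a)** *If $c<0$, every test of level $\alpha$ has power less than $\gamma$ at some $n^{-1/2}\mu_\theta$.*

**(b)** *If $c>0$, then $\mathcal E_n(\phi_n^*;\beta,L)\le w(\beta,L)^2$ for $(\beta,L)\in\Theta$. For $d=2$ this is asserted only for $L_1e^\epsilon\le L\le L_2e^{-\epsilon}$, with an arbitrary fixed $\epsilon>0$.*

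*For singletons, the required size of $n$ is uniform over any admissible set.*

## 4 Scope and further developments

Our results concern the simple hypothesis $f=0$ with fixed $\alpha$ and $\gamma$. The upper bound uses the symmetry of the acceptance region, and we do not obtain corresponding expansions for the hypotheses of non-positivity, monotonicity or concavity. Admissible sets contain no right neighbourhood of an integer, where the order of the derivative defining $\mathcal F(\beta,L)$ changes. Corollary 3.2 covers these exponents, but not uniformly. We give no rate for the terms $o(1)$.

## 5 Proofs

Throughout, the parameters range over a fixed admissible set, and all estimates are uniform over it. The letter $C$ denotes positive constants that do not depend on $n$ or on the parameters. Uniform limits are proved along arbitrary sequences of parameters, for which we may assume that $\beta=\beta_n$ converges.

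### 5.1 Logarithms of Gaussian integrals

We use four standard facts.

**(G1)** Let $Z,Z'$ be measurable centered Gaussian processes with bounded variances, and let $\nu\neq0$ be a finite measure. Then
$$\Big|\mathbb E\log\!\int\! e^Zd\nu-\mathbb E\log\!\int\! e^{Z'}d\nu\Big|\le\frac14\sup_{x,y}\big|\operatorname{Var}(Z(x)-Z(y))-\operatorname{Var}(Z'(x)-Z'(y))\big|.$$
For finite sums this is the Gaussian interpolation bound in Chatterjee (2005, proof of Theorem 1.2). Integrals follow by approximation.

**(G2)** By the Gaussian Poincaré inequality, $\operatorname{Var}\log\int e^Zd\nu\le\sup_x\operatorname{Var}Z(x)$.

**(G3)** By Anderson's inequality, a centered Gaussian measure of $\mathcal A+\lambda a$ is non-increasing in $\lambda\ge0$ if $\mathcal A$ is closed, convex and symmetric.

**(G4)** Gaussian measures are log-concave. Hence a continuous convex function of $W$ has a log-concave distribution function.

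For (G2)–(G4) see Bogachev (1998). In the next lemma $d\in\{1,2\}$ and $|x|$ is the maximum norm. Terms involving $x_2$ are omitted when $d=1$.

**Lemma 5.1** *Let $Z_n$ be measurable centered Gaussian processes on sets $\mathcal X_n\subset\mathbf R^d$, with variance functions $\sigma_n^2$. Suppose that $\mathcal X_n\cap[-1,1]^d$ has measure at least one, that $\sigma_n\le C$ on this set, and that*
$$\sigma_n^2(x)\ge|x|/C-C,\qquad \operatorname{Var}(Z_n(x)-Z_n(y))\le C\ \text{ if }|x-y|\le1.$$
*Let $\epsilon_n\to0$.*

**(a)** *The variables $\Xi_n:=\log\int_{\mathcal X_n}\exp\big(Z_n-(1+\epsilon_n)\sigma_n^2/2\big)dx$ satisfy $\mathbb E\,\Xi_n^2=O(1)$.*

**(b)** *Suppose also that $\mathcal X_n$ eventually contains any given cube, and that the covariances of $Z_n$ converge locally uniformly to those of $Z(x):=W_H(x_1)+x_2\xi_0$. Here $1/2\le H\le1$, and $\xi_0$ is an independent standard Gaussian variable. Then*
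$$\mathbb E\,\Xi_n\to\Lambda:=\Lambda_H+(d-1)\Lambda_1.$$

**(c)** *Under the assumptions of (b), for each $\epsilon>0$ there is an $M$ such that, for arbitrary $\lambda_n\in\mathbf R^d$, the variables*
$$\Xi_n':=\log\int_{|x|\le M}\exp\big(Z_n(x)-\sigma_n^2(x)/2+\lambda_n\cdot x\big)dx-\epsilon_n(1+|\lambda_n|)$$
*satisfy $\operatorname{Var}\Xi_n'=O(1)$ and $\liminf\mathbb E\,\Xi'_n\ge\Lambda-\epsilon$.*

**Proof of Lemma 5.1.** Let $I_M$ and $T_M$ be the parts of the integral in (a) over $|x|\le M$ and $|x|>M$. Consider the intersection $\mathcal Q$ of $\mathcal X_n$ with a cell of the integer lattice, and a point $y\in\mathcal Q$. For large $n$ we have $(1+\epsilon_n)\sigma_n^2/2\ge\sigma_n^2(y)/3-C$ on $\mathcal Q$. By Hölder's inequality, the expected fourth root of the integral over $\mathcal Q$ is at most
$$Ce^{-\sigma_n^2(y)/12}\big(\mathbb Ee^{Z_n(y)/3}\big)^{3/4}\Big(\mathbb E\int_{\mathcal Q}e^{Z_n(x)-Z_n(y)}dx\Big)^{1/4}\le Ce^{-\sigma_n^2(y)/24}.$$
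Summing over cells gives $\mathbb Ee^{\Xi_n/4}\le C$ and $\mathbb ET_M^{1/4}\le Ce^{-M/C}$. By Jensen's inequality, $\log I_1$ is bounded below by a Gaussian variable with bounded mean and variance. Hence $\mathbb EI_1^{-1/4}\le C$, and (a) follows.

For $M\ge1$,
$$0\le\mathbb E(\Xi_n-\log I_M)\le8\,\mathbb E(T_M/I_1)^{1/8}\le Ce^{-M/C}.$$
The same estimate holds for $Z$, and $\mathbb E\log I_M$ converges to its counterpart for $Z$ by (G1). This proves (b).

For (c) let $\sigma^2$ be the variance function of $Z$, and put
$$F(\lambda):=\mathbb E\log\int_{|x|\le M}\exp\big(Z(x)-\sigma^2(x)/2+\lambda\cdot x\big)dx.$$
Choose $M\ge1$ with $F(0)\ge\Lambda-\epsilon$. The variances are bounded by (G2). The function $F$ is convex, and it is even because $Z(-\,\cdot)$ has the law of $Z$. Along a subsequence with $\lambda_n\to\lambda$, (G1) gives $\mathbb E\,\Xi_n'\to F(\lambda)\ge F(0)$. Along a subsequence with $|\lambda_n|\to\infty$, apply Jensen's inequality on the unit cube at the origin in the orthant of $\lambda_n$. This gives $\mathbb E\,\Xi_n'\ge(1/2-o(1))|\lambda_n|-C\to\infty$. □

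Applied to fractional Brownian motions, the lemma shows that $\Lambda_H$ is finite and continuous on $[1/2,1]$.

### 5.2 Basic properties of the kernels

In this subsection it suffices to let $\beta$ range over one interval $[k+b_0,k+1]$ with $0<b_0<1$. We use the following inequality, with a constant $C_0\ge1$. If $g\in\mathcal F(\beta,1)$ and $J$ is an interval of length $\lambda$, then
$$\int_Jg^2\le\lambda^{2\beta+1}\quad\Longrightarrow\quad|g^{(j)}|\le C_0\lambda^{\beta-j}\ \text{ on }J,\quad 0\le j\le k.\tag{5.1}$$
Indeed, after rescaling to $\lambda=1$, the function $g$ differs on $J$ by at most one from its Taylor polynomial of degree $k$ at any point of $J$. All norms on such polynomials are equivalent.

Compactness of the support of each $\psi_\beta$ is known (see Leonov 1999). We need a uniform version, and control of the dependence on $\beta$.

**Lemma 5.2** **(a)** *The kernels $\psi_\beta$ are uniformly bounded, vanish outside a common interval $[-R,R]$, and satisfy $1/C\le m_\beta\le C$.*

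**(b)** *The map $\beta\mapsto m_\beta$ is Lipschitz continuous, and uniformly as $|\beta-\beta'|\to0$,*
$$\inf_{g\in\mathcal C_\beta}\langle g,\omega_{\beta'}\rangle\ge m_\beta-o(|\beta-\beta'|).$$
*In particular, $\|\omega_\beta-\omega_{\beta'}\|_2^2=o(|\beta-\beta'|)$.*

**Proof of Lemma 5.2.** The last assertion follows from the preceding one with $g=\psi_\beta$. For $k=0$, part (a) is clear and $\beta\mapsto\psi_\beta\in L^2$ is Lipschitz continuous. Any $g\in\mathcal C_\beta$ dominates $\psi_\beta$ on $[-1,1]$, so
$$\langle g,\omega_{\beta'}\rangle\ge m_\beta\big(1-\|\omega_\beta-\omega_{\beta'}\|_2^2/2\big).$$
This gives (b). From now on let $k\ge1$. Fix a smooth function $\zeta:\mathbf R\to[0,1]$ equal to one on $]-\infty,1/2]$ and to zero on $[1,\infty[$.

*Part (a).* A fixed test function gives $m_\beta\le C$. Then (5.1) shows that $\psi=\psi_\beta$ is uniformly bounded and that $m_\beta\ge1/C$. Put
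$$\lambda_0:=\max(1,\sup_\beta m_\beta^2),\qquad\lambda_i:=2^{-i}\lambda_0,\qquad y_0:=0,\qquad y_{i+1}:=y_i+2M\lambda_i.$$
Here $C_*:=(C_0+1)^{1/b_0}$, the integer $1/\epsilon$ is chosen below, and $M\ge\max(2C_*,\epsilon^{-2k-2})$ is an integer. We prove by induction that
$$\int_{y_i}^\infty\psi^2\le\lambda_i^{2\beta+1}.$$
Since $\psi$ is even, this yields $R=4M\lambda_0$.

The claim holds for $i=0$. Assume it up to index $i$, and write $\lambda=\lambda_i$. Divide $[y_i+M\lambda,y_{i+1}]$ into $M/\epsilon\ge\epsilon^{-(2\beta+1)}$ intervals of length $\epsilon\lambda$. On one of them the integral of $\psi^2$ is at most $(\epsilon\lambda)^{2\beta+1}$. Let $y$ be a point of that interval, and let $P$ be the Taylor polynomial of $\psi$ at $y$ of degree $k$. Define $g\in C^k(\mathbf R)$ by
$$g(x):=\psi(x)\ \text{ for }x\le y,\qquad g(x):=P(x)\,\zeta((x-y)/\lambda)\ \text{ for }x>y.$$
By (5.1), $|g^{(j)}|\le C'\epsilon^{b_0}\lambda^{\beta-j}$ on $]y,\infty[$ for $0\le j\le k+1$, where $C'$ does not depend on $\epsilon$ or $M$. Choose $\epsilon$ such that $C'\epsilon^{b_0}\le\min(b_0/C_*,2^{-k-2})$.

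We check that $g\in\mathcal C_\beta$. Only pairs $x<x'$ with $x'>y$ need attention. If $x'-x\le C_*\lambda$, put $y':=\max(x,y)$. By concavity,
$$|g^{(k)}(x')-g^{(k)}(x)|\le(y'-x)^b+b(C_*\lambda)^{b-1}(x'-y')\le(x'-x)^b.$$
If $x'-x>C_*\lambda$, let $j\le i$ be maximal with $y_j\le x$, or $j=0$ if $x<0$. Then $x'-x\ge C_*\lambda_j$. This is clear for $j=i$, and for $j<i$ it follows from $x<y_{j+1}$ and $x'>y_{j+1}+M\lambda_{j+1}$. The induction hypothesis and (5.1) give
$$|g^{(k)}(x)|+|g^{(k)}(x')|\le(C_0+1)\lambda_j^b\le(x'-x)^b.$$
Thus $g\in\mathcal C_\beta$. By minimality of $\psi$,
$$\int_{y_{i+1}}^\infty\psi^2\le\int_y^\infty\psi^2\le\int_y^\infty g^2\le2^{-2k-4}\lambda^{2\beta+1}\le\lambda_{i+1}^{2\beta+1}.$$

*Part (b).* First we note that
$$\langle g,\psi_\beta\rangle\ge m_\beta^2\qquad\text{for all }g\in\mathcal C_\beta.\tag{5.2}$$
For $g\in L^2$ this is the projection inequality. A general $g$ may be replaced outside $[-R,R]$ by its Taylor polynomials at $\pm R$, so that $g^{(k)}$ is bounded. By Leibniz' rule, $g(x)\zeta(|x|/T)$ then belongs to $\mathcal F(\beta,1+O(T^{-b}))$. A dilation tending to the identity moves it into $\mathcal C_\beta$, and $T\to\infty$ gives (5.2).

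Adding multiples of $x^j$ to $\psi_\beta$ in (5.2) shows that $\int x^j\psi_\beta(x)\,dx=0$ for $1\le j\le k$. Taylor's formula therefore yields, for $g\in C^k(\mathbf R)$,
$$\langle g,\psi_\beta\rangle=g(0)\int\psi_\beta+\int g^{(k)}\rho_\beta,\qquad \rho_\beta(y):=\int_y^{\operatorname{sign}(y)\infty}\frac{(x-y)^{k-1}}{(k-1)!}\,\psi_\beta(x)\,dx.$$
The functions $\rho_\beta$ are uniformly bounded, are supported by $[-R,R]$, and have integral zero. Let $\Pi_\beta$ minimize $\int|x-y|^b\,d\Pi$ among all measures whose marginal densities are the positive and negative parts of $\rho_\beta$. By the Kantorovich–Rubinstein theorem (Villani 2003), the minimum equals $\sup\{\int f\rho_\beta:f\in\mathcal F(b,1)\}$. Since (5.2) is an equality at $g=\psi_\beta$,
$$m_\beta^2=\int\psi_\beta-\int|x-y|^b\,d\Pi_\beta.\tag{5.3}$$

Define the bounded function $\tau(\beta):=-m_\beta^{-1}\int|x-y|^b\log|x-y|\,d\Pi_\beta$. For $g\in\mathcal C_\beta$ we have $\int g^{(k)}\rho_{\beta'}\ge-\int|x-y|^b\,d\Pi_{\beta'}$. A Taylor expansion in the exponent gives
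$$\langle g,\omega_{\beta'}\rangle\ge m_{\beta'}+\tau(\beta')(\beta-\beta')-C(\beta-\beta')^2.\tag{5.4}$$
For $g=\psi_\beta$ the left side equals $m_\beta\langle\omega_\beta,\omega_{\beta'}\rangle\le m_\beta$. Using this also with $\beta$ and $\beta'$ interchanged, we see that $m_\beta$ is Lipschitz continuous, that $\beta\mapsto\psi_\beta\in L^2$ is continuous, and that $\tau(\beta)+2C\beta$ is non-decreasing.

For a strictly concave increasing cost of the distance, the optimal coupling of mutually singular, absolutely continuous measures is unique (Gangbo and McCann 1996; in this form, Pegon, Piazzoli and Santambrogio 2015, Theorem 3.3). Thus $\Pi_\beta$ is unique for $b<1$. As $\beta'\to\beta$, every weak limit point of $\Pi_{\beta'}$ has the marginals of $\Pi_\beta$ and is optimal by (5.3). Hence $\tau$ is continuous on $[k+b_0,k+1[$.

Redefine $\tau(k+1)$ as the left limit, which exists by monotonicity. Inequality (5.4) remains true by passage to the limit in $\beta'$, and $\tau$ is now uniformly continuous. Inserting
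$$m_{\beta'}\ge m_\beta+\tau(\beta)(\beta'-\beta)-C(\beta-\beta')^2$$
into (5.4) gives
$$\langle g,\omega_{\beta'}\rangle\ge m_\beta-|\tau(\beta)-\tau(\beta')|\,|\beta-\beta'|-2C(\beta-\beta')^2.\qquad\square$$

For $k\ge1$, the lemma, (5.1) and the Arzelà–Ascoli theorem show that $\beta\mapsto\omega_\beta$ is continuous in the $C^1$-norm.

**Lemma 5.3** *Write $\omega=\omega_\beta$ and $B=B_\beta$, and let $s=rx_1$ and $u=(\ell B)^{-1/2}x_2$.*

**(a)** *$B$ is positive and continuous in $\beta$, and $\|\omega^{0,u}-\omega\|_2\le C|u|$. Moreover, $1/(C\ell)\le r\le C\ell^{-1/2}$.*

**(b)** *If $\beta=\beta_n\to\beta_\infty$ and $H=H(\beta_\infty)$, then, locally uniformly in $x$,*
$$\ell\,\|\omega^{s,u}-\omega\|_2^2\to|x_1|^{2H}+x_2^2.$$

**(c)** *For each $M$ there is a $C$ such that $|s|,|u|\le M$ implies*
$$\ell\,\|\omega^{s,u}-\omega\|_2^2\ge|x|/C-C,\qquad\|\omega^{s,u}+\omega\|_2\ge1/C.$$

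**Proof of Lemma 5.3.** *Translations.* We claim that $D=D_\beta$ satisfies
$$s^2/C\le D(s)\le Cs,\qquad D(s)/s\le C\,D(s')/s'\qquad(0<s\le s'\le s_0)\tag{5.5}$$
for some $s_0>0$. We also claim that $D(s_ny)/D(s_n)\to y^{2H}$, locally uniformly in $y>0$, whenever $s_n\downarrow0$.

For $k\ge1$ both claims follow from $D(s)\sim s^2\|\omega'\|_2^2$, which holds uniformly. For $k=0$,
$$m_\beta^2D(s)=s^{2\beta+1}J_\beta(1/s)+O(s^3),\qquad J_\beta(T):=\int_{-T}^T\big(|x+\tfrac12|^\beta-|x-\tfrac12|^\beta\big)^2dx.\tag{5.6}$$
The integrand is bounded on $[-1,1]$ and equals $\beta^2|x|^{2\beta-2}(1+O(1/|x|))$ outside. So $D(s)$ is uniformly of exact order $s^2\int_s^1x^{2\beta-2}dx$. Together with
$$s\int_s^{s'}x^{2\beta-2}dx\le s'^{\,2\beta}\le Cs'\int_{s'}^{2s'}x^{2\beta-2}dx,$$
this proves (5.5).

The second claim amounts to $J_\beta(T/y)/J_\beta(T)\to y^{-(2\beta_\infty-1)_+}$ as $T\to\infty$ and $\beta\to\beta_\infty$. For $\beta_\infty<1/2$, $J_\beta(T)$ has a finite positive limit. For $\beta_\infty>1/2$, it is equivalent to $2\beta^2T^{2\beta-1}/(2\beta-1)$. For $\beta_\infty=1/2$, the difference $J_\beta(T/y)-J_\beta(T)$ is $O(T^{2\beta-1})$. Integration over $[T/M,T]$ with arbitrarily large fixed $M$ shows that $J_\beta(T)/T^{2\beta-1}\to\infty$ in this case. Thus the second claim holds, and (5.5) extends its uniformity to $y$ near zero. The bounds on $r$ follow from (5.5).

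*Dilations.* The function $\dot\omega(x):=\omega(x)/2+x\omega'(x)$ is nonzero and depends continuously on $\beta$ in $L^2$. From $\omega^{0,u}-\omega=-\int_0^u\dot\omega^{0,y}\,dy$ we get the rest of (a), and $\|\omega^{0,u}-\omega\|_2^2\sim Bu^2$ uniformly as $u\to0$.

*Both together.* Let $\nabla_sf:=f^{s,0}-f$. Since $\omega$ and $\omega^{0,u}$ are even,
$$\|\omega^{s,u}-\omega\|_2^2=\|\omega^{0,u}-\omega\|_2^2+\langle\nabla_s\omega^{0,u},\nabla_s\omega\rangle.$$
Write $\omega^{0,u}=e^{-(\beta+1/2)u}(\omega+f_u)$. Then $\|f_u'\|_2\to0$ uniformly as $u\to0$. For $k\ge1$ this follows from compactness in $C^1$. For $k=0$, the derivative $f_u'$ is bounded and vanishes outside a set of measure $O(|u|)$. Hence $\|\nabla_sf_u\|_2=o(|s|)=o(D(s)^{1/2})$, and
$$\|\omega^{s,u}-\omega\|_2^2=(1+o(1))\big(D(s)+Bu^2\big)\qquad\text{as }(s,u)\to0.$$
This proves (b). With (5.5) it also proves the first bound in (c) for $(s,u)$ in a fixed neighbourhood of zero.

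By compactness of the support, $\omega^{s,u}=\pm\omega$ only if $s=u=0$ and the sign is positive. The remaining assertions follow from continuity, compactness and the bound $|x|\le C\ell$. □

### 5.3 The distribution of the test statistic

Lemma 5.3 (a) and (3.1) give $w^2=\ell+2z\ell^{1/2}+O(\log\log n)$. Therefore
$$\log h=v+\frac{\log\ell+2z\ell^{-1/2}-\log m_\beta^2}{2\beta+1}+O\Big(\frac{\log\log n}{\log n}\Big).$$
The fraction has Lipschitz constant $O(\log\log n)$ in $\beta$. For two points of $\Theta$, with $\varrho:=1+|v'-v|$, it follows that
$$\begin{gathered}|\beta'-\beta|\le\frac{C\varrho}{\log n},\qquad |w'^2-w^2|\le C(\varrho+\log\log n),\\ \Big|\log\frac{h'}h-(v'-v)\Big|\le\frac{C\varrho\log\log n}{\log n}.\end{gathered}\tag{5.7}$$
All values of $w$ are of order $(\log n)^{1/2}$, and all bandwidths are at most $n^{-2c_0}$ for some $c_0>0$.

Split $I$ into $K$ blocks of equal length. Each $\mu_\theta$ is supported by one block. Accordingly $S=S_1+\dots+S_K$ with independent summands, and
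$$A:=\mathbb E_0S=O(w),\qquad\mathbb E_0S_j=A/K=O(w^{-3}).$$

Let $M_0\ge1$ be a constant, chosen in the next proof, and put $M_1:=Re^{M_0+1}$. Consider any $(\beta,L)\in\Theta$ with its values $v,w,h$, and a point $t$ in block $j$ with $\operatorname{dist}(t,\mathbf Z/K)\ge3M_1h$. Put $\mu:=w\,\omega_\beta^{t,\log h}$. Let $U\le S_j$ be the part of the integral (3.2) over
$$\mathcal N:=\{(\varsigma',t',v'):\ |t'-t|\le2M_1h,\ v'\in V,\ |v'-v|\le M_0\}.$$
Call $v$ *inner* if $d=1$ or $\operatorname{dist}(v,\mathbf R\setminus V)\ge(\log n)^{-1/4}$.

**Lemma 5.4** **(a)** *If $n^{1/2}f=\mu$, then $\mathbb E_f(S_j-U)=O(w^{-3})$ and, uniformly in $y\in\mathbf R$,*
$$\mathbb P_f\{\log U\le y\}=\Phi\Big(-z+\frac{y-\eta_\alpha-c/2}w\Big)+O(1/w).$$
*For inner $v$ the remainder is $o(1/w)$.*

**(b)** *Let $c>0$, let $v$ be inner, and let $n^{1/2}f=w\,G^{t,\log h}$ with $G=G_n$ and $m_\beta G\in\mathcal C_\beta$. If $\beta>1$, suppose that $G-\omega_\beta$ and its derivative tend to zero locally uniformly. Then, uniformly in $y\in\mathbf R$,*
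$$\mathbb P_f\{\log U\le y\}\le\Phi\Big(-z+\frac{y-\eta_\alpha-c/4}w\Big)+o(1/w).$$

**Proof of Lemma 5.4.** We write $\mu',w',h',\beta'$ for the quantities belonging to $\theta'=(\varsigma',t',v')$, and $W(g):=\int g\,dW$.

*Step 1: the part outside $\mathcal N$.* If $n^{1/2}f=\mu$, then $\mathbb E_f\mathcal L_{\theta'}=\exp\langle\mu,\mu'\rangle$. The parameters with $|t'-t|\ge R(h+h')$ contribute at most $A/K$ to $\mathbb E_fS_j$. The other parameters outside $\mathcal N$ have $p$-measure $O(n^{-2c_0})$. By (5.7) they satisfy $|v'-v|>M_0$ and $|\log(h'/h)|\ge M_0/2$. Thus
$$|\langle\mu,\mu'\rangle|\le Cww'e^{-|\log(h'/h)|/2}\le Ce^{-M_0/4}\log n\le c_0\log n$$
if $M_0$ is large enough. Their contribution is $O(wn^{-c_0})$, which proves the first assertion.

*Step 2: separating the main noise term.* Let $\xi:=W(\mu)/w$. For $n^{1/2}f=\mu$,
$$\log\mathcal L_{\theta'}=w\xi+w^2/2+W(\mu'-\mu)-\|\mu'-\mu\|_2^2/2.\tag{5.8}$$
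Take a standard Gaussian variable $\tilde\xi$ independent of $W$, and set $\widetilde W(g):=W(g)+(\tilde\xi-\xi)\langle g,\mu\rangle/w$. Then $\widetilde W$ has the law of $W$ and is independent of $\xi$. Moreover,
$$(W-\widetilde W)(\mu'-\mu)=\frac{\xi-\tilde\xi}{2w}\big(w'^2-w^2-\|\mu'-\mu\|_2^2\big).$$
The event $\Omega:=\{|\xi-\tilde\xi|\le w^{1/2}\}$ has probability $1-o(1/w)$. On $\Omega$ the last display is bounded in absolute value by $\epsilon_n(1+\|\mu'-\mu\|_2^2/2)$ throughout $\mathcal N$, with deterministic $\epsilon_n\to0$, by (5.7).

*Step 3: local coordinates.* Put $x_1:=(t'-t)/(hr)$ and $x_2:=(\ell B_\beta)^{1/2}(v'-v)$. On $\mathcal N$ we have $|x|\le M_2\ell$ for some constant $M_2$. Represent the points with $\varsigma'=1$ by $x$, and those with $\varsigma'=-1$ by $x+(3M_2\ell,0)$. This identifies $\mathcal N$ with a set $\mathcal X_n\subset\mathbf R^d$. Let $Z_n(x):=\widetilde W(\mu'-\mu)$.

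By (5.7), Lemma 5.2 (b) and Lemma 5.3 (a), uniformly on $\mathcal N$,
$$\big\|\mu'-\varsigma'w\,\omega_\beta^{t',\,\log h+v'-v}\big\|_2\to0.$$
We also have $\|\omega^{s,u}-\omega^{s',u'}\|_2=\|\omega^{e^{-u'}(s-s'),\,u-u'}-\omega\|_2$. If $d=2$, the components of $V$ have length at least $1/C$. So Lemma 5.3 shows that $Z_n$ satisfies the assumptions of Lemma 5.1 (a), and those of Lemma 5.1 (b) if $v$ is inner.

Uniformly on $\mathcal N$,
$$e^{w^2/2}\frac{w'}{\Phi'(z)}\,p(d\theta')=e^{a+o(1)}dx,\qquad a:=\frac{w^2}2+\log\frac{whr}{2\Phi'(z)N}-(d-1)\Lambda_1.$$
The definitions of $w$, $h$ and $Q_n$ give
$$\begin{aligned}(w-z)^2&=Q_n+2\log N+c+o(1),\\ Q_n&=-2\log(whr)+\log(2/\pi)+2\eta_\alpha-2\Lambda_H+o(1).\end{aligned}$$
Since $2\Phi'(z)=(2/\pi)^{1/2}e^{-z^2/2}$, we conclude that
$$a+\Lambda=zw+\eta_\alpha+c/2+o(1).\tag{5.9}$$

*Step 4: part (a).* Let $\Xi_n^\pm$ be the variables of Lemma 5.1 (a) formed with $\pm\epsilon_n$. On $\Omega$,
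$$\Xi_n^+-o(1)\le\log U-w\xi-a\le\Xi_n^-+o(1)$$
with deterministic remainders. For any variable $\Xi$ independent of $\xi$, Taylor's formula gives, uniformly in $y$,
$$\mathbb P\{w\xi+\Xi\le y\}=\Phi\big((y-\mathbb E\,\Xi)/w\big)+O\big(w^{-2}\operatorname{Var}\Xi\big).\tag{5.10}$$
Now (5.9) and Lemma 5.1 (a), (b) prove part (a).

*Step 5: part (b).* The right side of (5.8) now has the additional term
$$\langle n^{1/2}f-\mu,\mu'\rangle=ww'\langle G-\omega_\beta,\omega_{\beta'}^{s,u}\rangle\qquad(\varsigma'=1).$$
Here $s=rx_1$ and $u=\log(h'/h)=(\ell B_\beta)^{-1/2}(x_2+o(1))$. We claim that there are vectors $\lambda_n$ such that, uniformly on any cube $|x|\le M$,
$$ww'\langle G-\omega_\beta,\omega_{\beta'}^{s,u}\rangle\ge\lambda_n\cdot x-o(1+|\lambda_n|).\tag{5.11}$$
On such a cube $s$ and $u$ are $O(1/w)$. For large $n$, the exponents $\beta$ and $\beta'$ lie in the same interval of $\mathcal B$.

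If $\beta\le1$, then $m_\beta(G-\omega_\beta)(y)\ge-(|y|^\beta-1)_+$ and $\omega_{\beta'}\ge0$. The functions $(|y|^\beta-1)_+$ and $\omega_{\beta'}^{s,u}(y)$ are both nonzero only on a set of measure $O(1/w)$, where both are $O(1/w)$. So (5.11) holds with $\lambda_n=0$.

If $\beta>1$, let $g:=G-\omega_{\beta'}$ and $F(s,u):=\langle g,\omega_{\beta'}^{s,u}\rangle$. By Lemma 5.2 (b) and (5.7), $F(0,0)\ge-o(w^{-2})$. Further,
$$\partial_sF=\langle g',\omega_{\beta'}^{s,u}\rangle,\qquad\partial_uF=\langle g/2+(\cdot-s)g',\omega_{\beta'}^{s,u}\rangle.$$
These expressions can be differentiated once more because the kernel is $C^1$. Near zero, the Hessian of $F$ is therefore bounded by a multiple of the $C^1$-norm of $g$ on $[-R-1,R+1]$, which tends to zero.

The gradient of $F$ at zero equals $\big(\langle G',\omega_{\beta'}\rangle,\langle G/2+(\cdot)G',\omega_{\beta'}\rangle\big)$. It differs from its value $(\nu_1,\nu_2)$ at $\beta'=\beta$ by $O(\|\omega_{\beta'}-\omega_\beta\|_2)=o(1/w)$. Hence
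$$F(s,u)\ge\nu_1s+\nu_2u-o(w^{-2}).$$
Finally,
$$2\langle\omega_{\beta'}-\omega_\beta,\omega_{\beta'}^{s,u}\rangle=\|\omega_{\beta'}^{s,u}-\omega_\beta\|_2^2-\|\omega_{\beta'}^{s,u}-\omega_{\beta'}\|_2^2=o(w^{-2}),$$
because the two norms are $O(1/w)$ and differ by $o(1/w)$. This proves (5.11) with $\lambda_n:=w^2\big(\nu_1r,\ \nu_2(\ell B_\beta)^{-1/2}\big)$.

Choose $M$ by Lemma 5.1 (c) with $\epsilon=c/8$, and restrict the integral $U$ to the cube $|x|\le M$. On $\Omega$ we obtain $\log U\ge w\xi+a+\Xi_n'$, for a suitable null sequence in the definition of $\Xi_n'$. Part (b) follows from (5.9) and (5.10). □

Let $\gamma_{\rm E}$ be Euler's constant, and put
$$S_o:=A\Phi(-z)+1-\gamma_{\rm E}-\eta_\alpha-c/2,\qquad X_n:=S-S_o.$$

**Lemma 5.5** *For every $\lambda>0$, $\mathbb E_0e^{-\lambda X_n}\to\lambda^\lambda$, and under $\mathbb P_0$ the variables $X_n$ converge in distribution to $X$. Moreover,*
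$$\eta_\alpha=\mathbb E(X\mid X<q)+1-\gamma_{\rm E}.\tag{5.12}$$

**Proof of Lemma 5.5.** Let $\mathbb E_\theta$ refer to $n^{1/2}f=\mu_\theta$, and let $j(\theta)$ be the block of $\theta$. A change of measure gives
$$\sum_j\big(1-\mathbb E_0e^{-\lambda S_j}\big)=\int_0^\lambda\sum_j\mathbb E_0\,S_je^{-sS_j}\,ds=\int_0^\lambda\!\!\int\frac{w_v}{\Phi'(z)}\,\mathbb E_\theta e^{-sS_{j(\theta)}}\,p(d\theta)\,ds.$$
The parameters with $\operatorname{dist}(t,\mathbf Z/K)<3M_1h_v$ contribute $O(wKn^{-2c_0})$. For the others we use Lemma 5.4 (a), which holds for both signs by symmetry.

Let $T$ be an independent standard exponential variable, so that $\mathbb E\log T=-\gamma_{\rm E}$. Since $\mathbb E_\theta e^{-sU}=\mathbb P_\theta\{\log U\le\log(T/s)\}$, we get for inner $v$ and $0<s\le\lambda$
$$\mathbb E_\theta e^{-sS_{j(\theta)}}=\Phi(-z)-\frac{\Phi'(z)}{w_v}\big(\gamma_{\rm E}+\log s+\eta_\alpha+c/2\big)+o\Big(\frac{1+\log^2s}{w}\Big).$$
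For the remaining $v$ this holds with $O$ in place of $o$, and their $p$-measure tends to zero. Integration yields
$$\sum_j\big(1-\mathbb E_0e^{-\lambda S_j}\big)=\lambda S_o-\lambda\log\lambda+o(1).$$
The squares of the summands add up to at most $\lambda^2A^2/K\to0$. By independence, $\log\mathbb E_0e^{-\lambda X_n}\to\lambda\log\lambda$.

Apply the continuity theorem for moment generating functions to the laws tilted by $e^{-x}$. It shows that the laws of $X_n$ converge vaguely, hence weakly, to the law of $X$.

For (5.12), consider the continuous functions
$$y\mapsto\mathbb E\,1\{X<y\}\log(y-X),\qquad y\mapsto\mathbb E\,1\{X<y\}(X+1-\gamma_{\rm E}).$$
By Fubini's theorem, both have the two-sided Laplace transform $-\lambda^{\lambda-1}(\gamma_{\rm E}+\log\lambda)$ for $\lambda>0$. So they coincide, and we take $y=q$. □

### 5.4 Minimax optimality

**Proof of Proposition 3.3 (a).** Suppose that $\mathbb E_0\phi\le\alpha$ and $\mathbb E_\theta\phi\ge\gamma$ for all $\theta$. Since $S_o\to\infty$, for large $n$ we have
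$$A(1-\gamma)\ge\mathbb E_0\,S(1-\phi)\ge(1-\alpha)(S_o+q)-\mathbb E_0(q-X_n)_+.$$
By Lemma 5.5 the variables $(q-X_n)_+$ are uniformly integrable. By (5.12), the right side therefore equals
$$(1-\alpha)\big(S_o+\mathbb E(X\mid X<q)\big)+o(1)=A(1-\gamma)-(1-\alpha)c/2+o(1).$$
For $c<0$ and large $n$ this is a contradiction. □

**Proof of Proposition 3.3 (b).** Suppose that, for infinitely many $n$, there are $(\beta,L)$ as stated and $g\in\mathcal F(\beta,L)$ with $\|g\|_I\ge Lh^\beta$ and $\mathbb E_g\phi_n^*<\gamma$. The corresponding $v$ is inner for large $n$.

All kernels used by the test have bounded variation, so its linear statistics are continuous in $Y\in C(I)$. The acceptance region is closed, convex and symmetric. By (G3) we may multiply $g$ by a number in $[-1,1]$ and assume that $\|g\|_I=g(t)=Lh^\beta$ for some $t\in I$.

Write $n^{1/2}g=w\,G^{t,\log h}$. Then $m_\beta G\in\mathcal C_\beta$, and $|m_\beta G|\le1$ on $[0,1]$ or on $[-1,0]$. By (5.1) and the Arzelà–Ascoli theorem we may pass to a subsequence along which $k$ is constant, $\beta\to\beta_\infty$, and $G\to G_\infty$ locally uniformly together with $k$ derivatives. Here $m_{\beta_\infty}G_\infty\in\mathcal C_{\beta_\infty}$. After passing to a further subsequence, one of three cases occurs. In the first two we use a scale $u$ of the auxiliary scan with $|u-\log h|\le1/K$.

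*Case 1: $\operatorname{dist}(t,\mathbf Z/K)/h$ is bounded.* Let $t_o$ be the nearest grid point. We may assume that $(t_o-t)/h\to s_o$, and that $(I-t)/h$ converges to a line or half-line $\mathcal D$ containing zero. As $G_\infty(0)>0$, there is an $i$ with $\int_{\mathcal D}G_\infty(x)\chi_i(x-s_o)\,dx\ne0$. The statistic $\int_I\chi_i^{t_o,u}dY$ has mean of exact order $w$ and variance at most one. Its threshold is $o(w)$, so the power tends to one.

*Case 2: $\operatorname{dist}(t,\mathbf Z/K)/h\to\infty$ and $G_\infty\ne\omega_{\beta_\infty}$.* By uniqueness of the minimizer, $1<\|G_\infty\|_2\le\infty$. Thus $\langle G_\infty,\chi_i\rangle>1$ for some $i$. At the point $t_o\in I\cap(e^u/K)\mathbf Z$ nearest to $t$, the statistic $\int_I\chi_i^{t_o,u}dY$ has mean $w(\langle G_\infty,\chi_i\rangle+o(1))$. Its threshold is $w(1+o(1))$, so again the power tends to one.

*Case 3: $\operatorname{dist}(t,\mathbf Z/K)/h\to\infty$ and $G_\infty=\omega_{\beta_\infty}$.* Now Lemma 5.4 (b) applies. The statistic $S':=S-S_j$ is convex and even in $Y$, and it is independent of $U>0$. By (G3),
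$$\mathbb E_g(1-\phi_n^*)\le\mathbb P_g\{S'+U\le\kappa_n\}\le\mathbb E_0\,1\{S'<\kappa_n\}\,F_U\big(\log(\kappa_n-S')\big),\tag{5.13}$$
where $F_U(y):=\mathbb P_g\{\log U\le y\}$.

We first bound $\mathbb P_0\{S'<\kappa_n\}$. Let $F_n$ be the null distribution function of $X_n$. By Lemma 5.5, $q_n:=\kappa_n-S_o\to q$ and $F_n(q-2)\ge1/C$. By (G4), $\log F_n$ is concave. It follows that $F_n$ is $C$-Lipschitz on $[q-1,\infty[$, and that $F_n(q_n)=1-\alpha+1/K$. Markov's inequality now gives
$$\mathbb P_0\{S'<\kappa_n\}\le F_n(q_n+w^{-3/2})+\mathbb P_0\{S_j>w^{-3/2}\}\le1-\alpha+O(w^{-3/2}).\tag{5.14}$$

Under $\mathbb P_0$ the variables $\kappa_n-S'$ converge in distribution to $q-X$. Their exponential moments
$$\mathbb E_0e^{\kappa_n-S'}=e^{q_n}\,\mathbb E_0e^{-X_n}\big/\mathbb E_0e^{-S_j}$$
are bounded. Choose $M$ such that
$$\mathbb E\big(\max(\log(q-X),-M)\,\big|\,X<q\big)\le\eta_\alpha+c/8.$$
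In (5.13), replace $\log(\kappa_n-S')$ by its maximum with $-M$, which can only increase the bound. The truncated variable has bounded second moment on $\{S'<\kappa_n\}$. Lemma 5.4 (b), a Taylor expansion of $\Phi$ at $-z$, and (5.14) yield
$$\mathbb E_g(1-\phi_n^*)\le(1-\alpha)\Phi(-z)-\frac{(1-\alpha)\Phi'(z)\,c}{8w}+o(1/w)<1-\gamma$$
for large $n$. All three cases contradict the choice of $g$.

All estimates were uniform, so both parts of the proposition also hold along sequences of singletons in an admissible set. This gives its last assertion. □

**Proof of Theorem 2.1.** Apply Proposition 3.3 to singletons, for which $N=1$. Part (a) with $c=-\epsilon$ and part (b) with $c=\epsilon$ give $|\mathcal E_n^*-(Q_n^{1/2}+z)^2|\le\epsilon$ for large $n$, uniformly on admissible sets. □

**Proof of Theorem 3.1.** Proposition 3.3 (a) and Theorem 2.1 give $\Delta_n(\Theta)\ge2\log N-o(1)$.

In case (a), $V$ has length $2\log(L_2/L_1)/(2\beta+1)$, whence
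$$N=(\log n)^{1/2}\,a_\beta\log(L_2/L_1).$$
In case (b), substitute $v=-\log n/(2\tilde\beta+1)$. Then $\beta_v=\tilde\beta+O(1/\log n)$, and the range of $\tilde\beta$ differs from $\mathcal B$ by a set of measure $O(1/\log n)$. By continuity of $B_\beta$,
$$N=(1+o(1))\,(\log n)^{3/2}\int_{\mathcal B}\frac{a_\beta}{2\beta+1}\,d\beta.$$
This proves the lower bounds.

For the upper bounds, apply Proposition 3.3 (b) with $c=\epsilon$ to $\mathcal B\times[L_1e^{-\epsilon},L_2e^\epsilon]$. The enlargement changes $2\log N$ by $O(\epsilon)$ in case (a) and by $o(1)$ in case (b). Use Theorem 2.1 again and let $\epsilon\downarrow0$. □

**Proof of Corollary 3.2.** For $i\ge2$ let
$$\Theta_i:=\Big(\bigcup_{k=0}^{i}[k+1/i,k+1]\Big)\times[1/i,i].$$
These admissible sets increase to $]0,\infty[^2$. By Theorem 3.1 (b) there are numbers $n_i\uparrow\infty$ such that $\Delta_n(\Theta_i)<3\log\log n+M_n$ for $n\ge n_i$. For $n_i\le n<n_{i+1}$, take a test of level $\alpha$ that achieves this bound on $\Theta_i$. □
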